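\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,mdframed,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lse}{\operatorname{lse}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aname}{\textsf{SketchDRO}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf The Round Complexity of Federated\\ Distributionally Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated algorithms for distributionally robust optimization (DRO) communicate more often than those for empirical risk minimization (ERM). FedDRO, for example, exchanges a low-dimensional embedding at every local step. We determine how many exchanges are needed. For KL-regularized DRO with parameter $\lambda$, non-convex $G$-Lipschitz and $L$-smooth losses, and initial gap $\Delta\le G^2/L$, reaching $\E\|\nabla\Phi\|^2\le\epsilon$ takes
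\[
\widetilde\Theta\left(\frac{L\Delta}{\epsilon}\Big[1+\Big(\frac{G^2\epsilon}{(\epsilon+L\lambda)^2}\Big)^{1/3}\Big]\right)
\]
rounds when the dataset is large. For small $\lambda$ this is $\epsilon^{-4/3}$, compared with $\epsilon^{-1}$ for ERM and $\epsilon^{-3/2}$ for accelerated first-order methods. The lower bound holds with two clients and for every randomized protocol. It allows unlimited local computation and arbitrary messages whose length is any fixed polynomial in the model size. The matching algorithm sends model-size vectors in only $\tO(L\Delta/\epsilon)$ rounds. Its other rounds carry an embedding whose size does not depend on the model dimension. Thus robustness can force polynomially more interaction, and all of the extra interaction can be moved to a dimension-free channel.
\end{abstract}

\section{Introduction}
Distributionally robust optimization (DRO) trains a model against the least favorable reweighting of its data. With a Kullback--Leibler (KL) penalty on the weights, the objective is the logarithm of an average of exponentiated losses. In federated learning (FL) this average runs over the data of all clients, so no client can tell on its own how much weight its samples should receive.

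Khanduri et al.~\cite{feddro} studied this problem as an instance of compositional optimization (CO) with a distributed inner function. They showed that two versions of FedAvg fail on such problems, including one that shares the inner function whenever it shares the model. Their algorithm, FedDRO, communicates on two time scales. It averages the high-dimensional model occasionally and a low-dimensional embedding at every step. Their work leaves three issues unresolved.

\smallskip\noindent
{\bf [C1]:} The negative result concerns two particular algorithms. Drift correction, more local computation or longer messages might remove the need for extra exchanges.

\noindent
{\bf [C2]:} Gradient methods pay for the curvature of the robust objective, which grows like $1/\lambda$ as the penalty weakens. The best possible dependence on $\lambda$ is unknown.

\noindent
{\bf [C3]:} In the analysis of FedDRO this curvature also increases the number of model exchanges. It is unclear whether the low-dimensional channel can bear the entire cost.

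\begin{mdframed}\centering\em
How often must the clients communicate to solve DRO, and how often must they send a model?
\end{mdframed}
We determine the number of rounds up to logarithmic factors, and show that it can be attained with essentially no more model exchanges than gradient descent uses for empirical risk minimization (ERM). The answer is governed by
\begin{equation}\label{eq:kappa}
\kappa:=1+\Big(\frac{G^2\epsilon}{(\epsilon+L\lambda)^2}\Big)^{1/3},
\end{equation}
where $G$ and $L$ are the Lipschitz and smoothness constants of the losses. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove that {\bf every protocol} needs $\widetilde\Omega(\kappa L\Delta/\epsilon)$ rounds (Theorem~\ref{thm:lower}). Messages may be arbitrary functions of the local data, and may be as long as the number of samples divided by a polynomial in $G^2/\epsilon$. Since ERM needs only $O(L\Delta/\epsilon)$ rounds, this is a {\bf polynomial separation between DRO and ERM}, and it settles [C1].
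\item We give an algorithm, \aname, that uses $\tO(\kappa L\Delta/\epsilon)$ rounds (Theorem~\ref{thm:upper}). Together with the lower bound, this gives the {\bf optimal dependence on $\lambda$} and settles [C2].
\item Only $\tO(L\Delta/\epsilon)$ rounds of \aname\ carry a model-size vector. The others carry a {\bf dimension-free embedding}, which settles [C3].
\end{itemize}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For $\theta>0$ and $y\in\R^n$, let $\lse_\theta(y)=\theta\log(\frac1n\sum_i e^{y_i/\theta})$. The letters $c,C$ denote positive absolute constants. A tilde hides powers of logarithms of the problem parameters.

\section{Problem}
There are $n\ge2$ samples with losses $\ell_1,\dots,\ell_n:\R^d\to\R$. Client $k\in[K]$ holds the samples in $I_k$, where $I_1,\dots,I_K$ partition $[n]$. The goal is to minimize
\begin{equation}\label{eq:prob}
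\Phi(x):=\max_{p}\Big\{\sum_{i=1}^n p_i\ell_i(x)-\lambda\sum_{i=1}^np_i\log(np_i)\Big\}
=\lambda\log\Big(\frac1n\sum_{i=1}^n e^{\ell_i(x)/\lambda}\Big),
\end{equation}
where $p$ ranges over the probability simplex. Up to the factor $\lambda$, this is the KL example of \cite{feddro}, a CO problem with a scalar inner function. It tends to ERM as $\lambda\to\infty$ and to the worst-case loss as $\lambda\to0$.

\begin{rem}[Sample weights and client weights]
In agnostic and group FL \cite{drfa,guo,bai} there is one weight per client, so the server can collect every gradient that is being reweighted. In (\ref{eq:prob}) there is one weight per sample, and collecting all the gradients would take $nd$ numbers. We study messages that are much shorter than $n$.
\end{rem}

\paragraph{Related work.} Table~\ref{tab} lists the available guarantees for (\ref{eq:prob}). The best one that we know for short messages comes from accelerated methods for weakly convex problems \cite{dp,cdhs18}. It scales with $\sqrt{LL_\Phi}$, where $L_\Phi=L+G^2/\lambda$. Our bound scales with $\kappa L$, which is always $O(L^{2/3}L_\Phi^{1/3})$. The multi-round lower bounds in \cite{as,tyurin} restrict how algorithms form their iterates, whereas ours does not. Appendix~\ref{app:related} discusses further work and the origin of our tools.

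\begin{table}[t]\centering\small
\caption{Guarantees for (\ref{eq:prob}). $^*$FedDRO is analyzed with stochastic gradients and for fixed $\lambda$, so its row is not directly comparable. The other algorithms use full local passes.}\label{tab}
\begin{tabular}{lcc}\toprule
\bf ALGORITHM & \bf ALL ROUNDS & \bf MODEL ROUNDS\\\midrule
FedDRO$^*$ \cite{feddro} & $O(K^{-1}\epsilon^{-2})$ & $O(\epsilon^{-3/2})$\\
Gradient descent & $O(L_\Phi\Delta/\epsilon)$ & $O(L_\Phi\Delta/\epsilon)$\\
Accelerated proximal methods \cite{dp,cdhs18} & $\tO(\sqrt{LL_\Phi}\,\Delta/\epsilon)$ & $\tO(\sqrt{LL_\Phi}\,\Delta/\epsilon)$\\
\aname\ (Theorem~\ref{thm:upper}) & $\tO(\kappa L\Delta/\epsilon)$ & $\tO(L\Delta/\epsilon)$\\\midrule
Any protocol (Theorem~\ref{thm:lower}) & $\widetilde\Omega(\kappa L\Delta/\epsilon)$ & \\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\begin{assump}[Lipschitzness]\label{a1}
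Every $\ell_i$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.
\end{assump}
\begin{assump}[Initialization]\label{a2}
We have $\Phi(0)-\inf\Phi\le\Delta$, and $|\ell_i(0)|\le B_\ell$ for all $i$.
\end{assump}
The constant $B_\ell$ affects only the number of bits per transmitted number. No similarity between the clients is assumed. Write $\Phi_\theta=\lse_\theta(\ell_1,\dots,\ell_n)$, so that $\Phi=\Phi_\lambda$. The following facts are standard.

\begin{lem}[Properties of $\Phi_\theta$]\label{lem:basic}
The function $\lse_\theta$ is convex, its gradient is a probability vector, and it is non-increasing in $\theta$. It is at least the mean of its arguments, and
$\max_iy_i-\theta\log n\le\lse_\theta(y)\le\max_iy_i$.
Under Assumption~\ref{a1}, $\Phi_\theta$ is $G$-Lipschitz and $(L+G^2/\theta)$-smooth, and $\Phi_\theta+\frac L2\|\cdot\|^2$ is convex.
\end{lem}

\begin{defn}[$\epsilon$-stationary point]
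As in \cite{feddro}, a random point $x$ is $\epsilon$-stationary if $\E\|\nabla\Phi(x)\|^2\le\epsilon$.
\end{defn}

\begin{defn}[Protocols and rounds]
In each \emph{round} of an \emph{$M$-bit protocol}, the server makes a broadcast and every client replies with $M$ bits. A reply is an arbitrary function of the client's losses, shared randomness and all messages of earlier rounds. After the last round the server outputs a point. Computation and the length of the broadcasts are unrestricted. In an algorithm, a \emph{model round} is a round in which vectors of $\R^d$ are sent in either direction.
\end{defn}
Every exchange counts as a round, including the exchange of a single scalar. The definition covers local updates, control variates, stochastic gradients, compression and higher-order information.

\section{Federated non-convex DRO algorithms}
We first show that linear losses already require frequent communication. We then describe our algorithm.

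\subsection{Infrequent communication cannot succeed}
If all losses are affine, ERM is solved in one round by averaging their coefficients. DRO behaves differently.

\begin{theorem}[Affine losses]\label{thm:affine}
For all integers $T,M\ge1$ there are $n=O(T^6M)$ and $d=O(T^3\log n)$ with the following property. Suppose $\epsilon+\lambda\log n\le GD/(4T^{3/2})$. Consider a two-client $M$-bit protocol that, for all $G$-Lipschitz affine losses, minimizes $\Phi$ over $\{\|x\|\le D\}$ to within $\epsilon$ with probability at least $1/2$. Then the protocol has at least $T$ rounds.
\end{theorem}

The reason is that a sample of negligible weight can dominate the objective after the model moves by about $(\lambda\log n)/G$. In the hard instance, fitting the sample that currently dominates at one client raises the loss of one sample at the other. The second client cannot identify that sample until it hears from the first. Long messages do not help, because there are too many candidates to list.

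\subsection{The algorithm: \aname}
The algorithm is built on a routine $\textsc{Prox}(x^c,\theta,\nu)$ that approximately minimizes
\begin{equation}\label{eq:psi}
\Psi(x)=\Phi_\theta(x)+\tfrac\nu2\|x-x^c\|^2,\qquad \nu\ge3L .
\end{equation}
At the current point $x$, the clients linearize their losses and apply a shared Gaussian matrix $\Pi\in\R^{d_e\times d}$:
\begin{equation}\label{eq:ab}
o_i=\ell_i(x)+\tfrac\nu2\|x-x^c\|^2,\qquad a_i=\nabla\ell_i(x)+\nu(x-x^c),\qquad b_i=\Pi a_i .
\end{equation}
These quantities stay at the clients. With $\mu=L+\nu$, they define the convex function
\begin{equation}\label{eq:Q}
Q(z)=\lse_\theta\big((o_i+\ip{b_i}{z})_{i}\big)+\tfrac\mu2\|z\|^2,\qquad z\in\R^{d_e},
\end{equation}
and the probability weights $p_i(z)\propto\exp((o_i+\ip{b_i}{z})/\theta)$.

In an \emph{embedding round} the server broadcasts $z$. Client $k$ returns the logarithm of $\sum_{i\in I_k}\exp((o_i+\ip{b_i}{z})/\theta)$, together with the first two moments of its vectors $b_i$ under its normalized weights. The first of these corresponds to the embedding of FedDRO. From the replies, the server computes $\nabla Q(z)$ and $\nabla^2Q(z)$. The Hessian changes by at most a constant factor on balls of radius of order $\theta/G$, and an accelerated Newton scheme uses this to minimize $Q$. A single weighted average of the $a_i$ then converts the resulting weights into a step in $\R^d$.

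\begin{algorithm}[t]
\caption{\aname}\label{alg}
\begin{algorithmic}[1]
\State {\bf Parameters:} $j_0=\lceil\log_2(2+\frac{\epsilon}{L\lambda})\rceil$, $\eta=\frac{\sqrt\epsilon}{30j_0}$, $\theta_0=\max\{\lambda,\frac{\eta^2}{3L\log n}\}$, $N=\big\lceil(\frac{G^2\epsilon}{L^2\theta_0^2})^{1/3}\big\rceil$
\State {\bf Initialize:} $x=0$, $\theta=\theta_0$, $\nu=3L$
\State {\bf Phase I:} repeat $x\gets\textsc{Prox}(x,\theta,\nu)$ until a step has length at most $\sqrt\epsilon/(15\nu)$
\State {\bf Phase II:} while $\theta>\lambda$, set $\theta\gets\max\{\lambda,\theta/2\}$, $x\gets\textsc{Prox}(x,\theta,\nu)$, $\nu\gets2\nu$
\State {\bf Return:} $x$
\Statex
\Procedure{Prox}{$x^c,\theta,\nu$}
\State $x\gets x^c$, $\xi\gets\eta^2/\big(18(L+\nu+G^2/\theta)\big)$
\For{$\lceil\log_2(G^2/(\nu\xi))\rceil$ iterations}
\State Broadcast $x$ and $x^c$; the clients form (\ref{eq:ab}) with a fresh $\Pi$
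\State \texttt{Embedding rounds:} find an approximate minimizer $z$ of $Q$ (Lemma~\ref{lem:inner})
\State \texttt{Model round:} $x\gets x-\mu^{-1}\sum_ip_i(z)a_i$
\EndFor
\State \Return $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the full method. When $\lambda$ is very small, Phase I works with a larger parameter $\theta_0$. Phase II then lowers $\theta$ to $\lambda$ while raising $\nu$ at the same rate, which keeps both the gradient and the cost of each call under control.

\section{Main result: Round complexity of federated DRO}

\begin{theorem}[Lower bound for all protocols]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $\lambda>0$, $L\Delta\le G^2$, $\epsilon\le cL\Delta$ and $M\ge1$. Let $n\ge CM(G^2/\epsilon)^{10}$ be even, and let $d\ge C(G^2/\epsilon)^2\log n$. Every two-client $M$-bit protocol that returns an $\epsilon$-stationary point of every instance satisfying Assumptions~\ref{a1} and~\ref{a2} has at least
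\[
\Big\lfloor\frac{c}{\log^2n}\cdot\frac{\kappa L\Delta}{\epsilon}\Big\rfloor\quad\text{rounds.}
\]
\end{theorem}

\begin{theorem}[Convergence of \aname]\label{thm:upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\lambda>0$, and let $\epsilon\le\min\{L\Delta,G^2\}$. For any number of clients, Algorithm~\ref{alg} with $d_e=\tO((G^2/\epsilon)^4)$ returns an $\epsilon$-stationary point after
\[
\tO(L\Delta/\epsilon)\ \text{model rounds}\qquad\text{and}\qquad\tO(\kappa L\Delta/\epsilon)\ \text{embedding rounds.}
\]
Each client sends $\tO(d)$ bits in a model round and $\tO(d_e^2)$ bits in an embedding round.
\end{theorem}

If $d<d_e$, one takes $\Pi$ to be the identity, so messages never exceed $\tO(d^2)$ bits. Both theorems therefore apply once $n$ exceeds a fixed polynomial in $d$ and $G^2/\epsilon$.

\begin{cor}[Three regimes]
In the setting of Theorem~\ref{thm:lower}, suppose that $M$ is large enough for the messages of Algorithm~\ref{alg}. Then the optimal number of rounds is
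\[
\begin{cases}
\widetilde\Theta\big(G^{2/3}L\Delta\,\epsilon^{-4/3}\big), & \lambda\le\epsilon/L,\\
\widetilde\Theta\big(G^{2/3}L^{1/3}\Delta\,(\lambda\epsilon)^{-2/3}\big), & \epsilon/L\le\lambda\le G\sqrt\epsilon/L,\\
\widetilde\Theta\big(L\Delta\,\epsilon^{-1}\big), & \lambda\ge G\sqrt\epsilon/L.
\end{cases}
\]
\end{cor}

In the last regime, robustness costs only logarithmic factors, even though $L_\Phi$ may be far larger than $L$. When $\kappa$ exceeds these logarithmic factors, an algorithm that shares the model only as often as ERM does \emph{must} communicate in between, on average $\widetilde\Omega(\kappa)$ times per model round. Theorem~\ref{thm:upper} shows that $\tO(\kappa)$ dimension-free exchanges per model round suffice. In this sense the two-time-scale design of \cite{feddro} is necessary, and $\kappa$ is the right ratio of its two frequencies.

The proof of Theorem~\ref{thm:lower} joins about $L\Delta/\epsilon$ copies of the instance of Theorem~\ref{thm:affine}, each of length about $\kappa$. The difficulty is to exclude stationary points that could be found without following the whole path. We use two devices for this. First, the end of each copy is stored in a memory block whose reward is split between the clients, so that only the true endpoint is rewarded. Second, a smooth gate activates only the first unfinished copy. This prevents the weights $p_i$, which sum to one, from being diluted over many copies.

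\section{Conclusion and limitations}
We determined the round complexity of non-convex federated KL-regularized DRO up to logarithmic factors. It can exceed that of ERM polynomially, and the extra rounds need not carry the model.

The algorithm is a complexity result. It makes a full local pass in each round, and we have not optimized the polynomial $d_e$, which is too large for practice. The lower bound also applies to stochastic algorithms, but we do not address sample complexity. We do not prove that the number of model rounds is optimal. Other divergences, and privacy constraints on the embedding, are not treated.

\begin{thebibliography}{99}\small
\bibitem{feddro} P. Khanduri, C. Li, R. I. Sultan, Y. Qiang, J. Kliewer, and D. Zhu, ``FedDRO: Federated compositional optimization for distributionally robust learning,'' arXiv:2311.12652, 2023.
\bibitem{drfa} Y. Deng, M. M. Kamani, and M. Mahdavi, ``Distributionally robust federated averaging,'' \emph{NeurIPS}, 2020.
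\bibitem{guo} Z. Guo and T. Yang, ``Communication-efficient federated group distributionally robust optimization,'' arXiv:2410.06369, 2024.
\bibitem{bai} H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang, ``Communication-efficient agnostic federated learning via faster convergence and compression,'' arXiv:2609.36610, 2026.
\bibitem{dp} D. Drusvyatskiy and C. Paquette, ``Efficiency of minimizing compositions of convex functions and smooth maps,'' \emph{Math. Program.}, 2019.
\bibitem{cdhs18} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Accelerated methods for nonconvex optimization,'' \emph{SIAM J. Optim.}, 2018.
\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' \emph{NeurIPS}, 2015.
\bibitem{tyurin} A. Tyurin, ``Proving the limited scalability of centralized distributed optimization via a new lower bound construction,'' arXiv:2506.23836, 2025.
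\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, ``Acceleration with a ball optimization oracle,'' \emph{NeurIPS}, 2020.
\bibitem{inside} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, ``Thinking inside the ball: Near-optimal minimization of the maximal loss,'' \emph{COLT}, 2021.
\bibitem{ch} Y. Carmon and D. Hausler, ``Distributionally robust optimization via ball oracle acceleration,'' \emph{NeurIPS}, 2022.
\bibitem{ksj} S. P. Karimireddy, S. U. Stich, and M. Jaggi, ``Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients,'' arXiv:1806.00413, 2018.
\bibitem{mbr} U. Marteau-Ferey, F. Bach, and A. Rudi, ``Globally convergent Newton methods for ill-conditioned generalized self-concordant losses,'' \emph{NeurIPS}, 2019.
\bibitem{guler} O. G\"uler, ``New proximal point algorithms for convex minimization,'' \emph{SIAM J. Optim.}, 1992.
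\bibitem{drp} L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu, ``Recovering the optimal solution by dual random projection,'' \emph{COLT}, 2013.
\bibitem{akz} S. Assadi, N. Karpov, and Q. Zhang, ``Distributed and streaming linear programming in low dimensions,'' \emph{PODS}, 2019.
\bibitem{bdn} Y. Babichenko, S. Dobzinski, and N. Nisan, ``The communication complexity of local search,'' \emph{STOC}, 2019.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, 1993.
\bibitem{ack} S. Assadi, Y. Chen, and S. Khanna, ``Polynomial pass lower bounds for graph streaming algorithms,'' \emph{STOC}, 2019.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' \emph{FOCS}, 2017.
\bibitem{myz} X. Mao, G. Yang, and J. Zhang, ``Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing,'' \emph{ITCS}, 2025.
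\bibitem{cdhs20} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{av} R. I. Arriaga and S. Vempala, ``An algorithmic theory of learning: Robust concepts and random projection,'' \emph{Machine Learning}, 2006.
\end{thebibliography}

\appendix
\section*{Appendix}
Auxiliary notation is local to the appendix in which it is introduced.

\section{Related work}\label{app:related}
\paragraph{Algorithms.} The exponent $2/3$ for convex softmax problems is due to the ball-oracle acceleration of Carmon et al.~\cite{ball}. It was applied to the maximal loss in \cite{inside}, which also proves an oracle lower bound with this exponent, and to convex DRO in \cite{ch}. These are the closest earlier results, and they concern centralized convex problems. Lemma~\ref{lem:inner} is a version of their rate whose cost can be summed over non-convex outer steps. It combines trust-region Newton steps \cite{ksj}, a decreasing regularizer \cite{mbr} and the accelerated proximal point method \cite{guler}. The linearization of the losses is the prox-linear method \cite{dp}. Recovering a step from the weights of a sketched problem is the dual random projection of \cite{drp}.

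\paragraph{Lower bounds.} Arjevani and Shamir \cite{as} treat unrestricted algorithms for one round. Bounds for unrestricted protocols are known for exact linear programming \cite{akz} and for discrete local search \cite{bdn}. The planted path problem below is a variant of pointer chasing \cite{nw} and is related to the hidden-pointer chasing of \cite{ack}. We analyze it with the density-restoring partition of \cite{gpw}, which was applied to pointer chasing in \cite{myz}. Our non-convex instance follows the chain principle of \cite{cdhs20}, in which the first unfinished link carries a large gradient. To our knowledge, a tight round bound for non-convex federated KL-regularized DRO was not previously known.

\section{Useful lemmas}
\begin{lem}[Codebooks]\label{lem:code}
For $\varsigma\in(0,1)$ and an integer $P\ge2$, there are $P$ unit vectors in dimension $O(\varsigma^{-2}\log P)$ whose pairwise inner products are at most $\varsigma$ in absolute value. Any set of at most $1/\varsigma$ of them satisfies $\sum_u\ip uy^2\le2\|y\|^2$ for all $y$.
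\end{lem}
\begin{proof}
Take normalized random sign vectors, and apply Hoeffding's inequality and a union bound. The second claim is Gershgorin's bound on the Gram matrix.
\end{proof}

\begin{lem}[Johnson--Lindenstrauss; see \cite{av}]\label{lem:jl}
Fix vectors $a_1,\dots,a_n$ and $\varsigma,\beta\in(0,1)$. Let $\Pi$ have $d_e\ge C\varsigma^{-2}\log(n/\beta)$ rows and independent $\mathcal N(0,1/d_e)$ entries. With probability at least $1-\beta$, we have $|\ip{\Pi a_i}{\Pi a_j}-\ip{a_i}{a_j}|\le\varsigma\|a_i\|\|a_j\|$ for all $i,j$.
\end{lem}

\paragraph{The planted path problem.} Let $W=C_0T^5M$ for a large absolute integer $C_0$. Let $\U$ be a set of size $W^3$, and fix a public $v_0\in\U$. There are $T+1$ layers of $W$ cells each. A cell holds an edge $(u,u')\in\U^2$, with \emph{tail} $u$ and \emph{head} $u'$. Client 1 holds the table $X$ of the odd layers, and client 2 holds the table $Y$ of the even layers.

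Draw $v_1,\dots,v_{T+1}\in\U$ and $i_1,\dots,i_{T+1}\in[W]$ uniformly and independently. Cell $(t,i_t)$ is \emph{planted} with the edge $(v_{t-1},v_t)$. All other cells are uniform and independent. Call the input \emph{clean} if, for every $t\in[T]$,
\begin{itemize}[leftmargin=*]
\item $v_t$ is the only element that is both a head in layer $t$ and a tail in layer $t+1$, and
\item no unplanted edge of layer $t$ has tail $v_{t-1}$.
\end{itemize}
By a union bound, the input is clean with probability at least $1-2T/W\ge3/4$.

\begin{lem}[Planted path]\label{lem:path}
Suppose an $M$-bit protocol with $R<T$ rounds outputs a list of at most $W$ elements of $\U$. Then the list contains $v_T$ with probability at most $1/4$.
\end{lem}
\begin{proof}
Fix the shared randomness. Let $q=|\U|^2$ and $\rho=1/(T+1)$. Let $\sigma$ collect all the $v_t$ and $i_t$. Write $\mathbb P$ for the planted law and $\mathbb U$ for the uniform law on tables.

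\emph{Step 1: refining the protocol.} For fixed indices $(i_t)$, we add announcements to the protocol. Each refined transcript corresponds to a rectangle $\mathcal X\times\mathcal Y$ of inputs and to a set of \emph{exposed} cells, which are constant on the rectangle. In round $r$, client 1 acts as follows, and client 2 acts symmetrically.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item It sends its original message. If it owns layer $r$, it also announces the content of cell $(r,i_r)$, which becomes exposed. Let $\mathcal X'$ be the set of its tables that are consistent with its announcements so far.
\item It announces which part of the following partition of $\mathcal X'$ contains $X$. Start with $\mathcal R=\mathcal X'$. Choose, by a fixed rule, an inclusion-maximal set $I$ of unexposed cells for which some value $z$ has $\mathbb U(X_I=z\mid\mathcal R)\ge(e^\rho/q)^{|I|}$. The empty set satisfies this condition. Remove $\{X\in\mathcal R:X_I=z\}$ as a part, expose $I$ on that part, and repeat until $\mathcal R$ is empty.
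\end{enumerate}
By maximality, after every round
\begin{equation}\label{eq:dense}
\mathbb U(X_I=z\mid\mathcal X)\le(e^\rho/q)^{|I|}\quad\text{for all sets $I$ of unexposed cells and all $z$,}
\end{equation}
and likewise for $\mathcal Y$.

\emph{Step 2: few cells are exposed.} If client 1 has $f$ exposed cells, then $\log(1/\mathbb U(\mathcal X))-f\log q\ge0$. This quantity starts at zero. Let $\beta=q^{-(T+2)}$. Under $\mathbb U$, except with probability $\beta$, step (a) retains at least a fraction $\beta/(2^Mq)$ of the current set. Except with probability $\beta$, the part containing $X$ is removed while $|\mathcal R|\ge\beta|\mathcal X'|$. When both events occur, the quantity grows in that round by at most $\log(2^Mq/\beta^2)-\rho|I|$. Hence, except with $\mathbb U$-probability $4T\beta$, each client exposes at most
\[
f_0:=T+T\rho^{-1}\log(2^Mq/\beta^2)=O(T^2M+T^3\log W)
\]
cells in total. Since $\mathbb P(\cdot\mid\sigma)\le q^{T+1}\mathbb U$, the exception has $\mathbb P$-probability at most $4T/q$.

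\emph{Step 3: no planted cell is exposed early.} Let $E_r$ be the event that no cell $(t,i_t)$ with $t>r$ is exposed after round $r$. The event $E_0$ always holds. Let $B$ be the event that $E_{r-1}$ holds and that, after round $r$, client 1 has at most $f_0$ exposed cells, one of which is $(t,i_t)$ for some $t>r$. Let $\mathbb P'$ be the law in which the cells of client 2 are planted only in layers $t\le r-1$.

For fixed $\sigma$ and $X$, the event $B$ is a disjoint union of events $\{Y\in\mathcal Y\}$, taken over refined transcripts of the first $r-1$ rounds. On each such $\mathcal Y$, the planted positions in layers $t\le r-1$ are exposed and the later ones are not. There are at most $T+1$ later ones, so (\ref{eq:dense}) gives
\[
\mathbb P(Y\in\mathcal Y\mid\sigma)\le e\,\mathbb P'(Y\in\mathcal Y\mid\sigma).
\]
The two tables are independent given $\sigma$, and hence $\mathbb P(B)\le e\,\mathbb P'(B)$.

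Under $\mathbb P'$, consider a layer $t>r$ of client 1. The elements $v_{t-1}$ and $v_t$ are uniform and are used in no other planted cell. Thus $i_t$ is independent of $(X,Y,i_1,\dots,i_r)$, and these variables determine the cells exposed after round $r$. It follows that $\mathbb P'(B)\le f_0/W$. The same argument applies to client 2, so
\[
\mathbb P(E_R\text{ fails})\le 4T/q+2eTf_0/W .
\]

\emph{Step 4: the output.} On $E_R$, apply (\ref{eq:dense}) to both clients. This compares $\mathbb P$, up to a factor $e$, with the law in which only the layers $t\le R$ are planted. Since $R<T$, under that law $v_T$ is independent of the tables. Thus $\mathbb P(E_R\text{ holds and }v_T\text{ is listed})\le eW/W^3$. The sum of the last two bounds is at most $1/4$ when $C_0$ is large.
\end{proof}

\section{Proof of Theorem \ref{thm:affine}}
Let $\U$ be a codebook from Lemma~\ref{lem:code} with $\varsigma=1/(16T)$. Write $x=(D/\sqrt T)(w_1,\dots,w_T)$, and set $w_0=v_0$. For each edge $(u,u')$ in a layer $t\le T$, its owner holds the loss
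\[
\frac{GD}{\sqrt{2T}}\big(\ip u{w_{t-1}}-\ip{u'}{w_t}\big).
\]
These $n=TW$ losses are affine and $G$-Lipschitz in $x$. On a clean input, the feasible point $w_t=v_t$ makes every bracket at most $2\var\sigma=1/(8T)$. By Lemma~\ref{lem:basic}, at any $\epsilon$-optimal point every bracket is at most
\[
\frac1{8T}+\frac{\sqrt{2T}}{GD}(\epsilon+\lambda\log n)\le\frac1{2T}.
\]
Summing over the planted edges gives $\ip{v_T}{w_T}\ge1/2$. Since $\|w_T\|^2\le T$, Lemma~\ref{lem:code} shows that fewer than $16T\le W$ codewords have this property. The server can list them, and the list contains $v_T$ with probability at least $\frac34\cdot\frac12>\frac14$. Lemma~\ref{lem:path} completes the proof.\qed

\section{Proof of Theorem \ref{thm:lower}}
We construct a function $F=F_1+F_2$, with $F_k$ known to client $k$, all of whose approximate stationary points reveal $v_T$. We then turn it into an instance of (\ref{eq:prob}).

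\subsection{The construction}
Fix integers $S,N\ge1$, an even $n$ and a number $\theta>0$. Take the planted path problem with $T=SN$, where $\U\subset\R^{d_0}$ is a codebook specified below. The variables are \emph{memory blocks} $m_1,\dots,m_S$ and \emph{chain blocks} $w_{s,j}$, for $s\in[S]$ and $0\le j\le N$. Each block lies in $\R^{d_0}$. Write $w$ for the vector of all chain blocks, and set $m_0=2v_0$.

\paragraph{A bounded quadratic.} Fix a smooth $r:[0,\infty)\to[0,11]$ with $0\le r'\le1$, such that $r(t)=t$ on $[0,10]$ and $r$ is constant on $[11,\infty)$. In any dimension, define
\[
H(z)=\int_0^{\|z\|}r(t)\,dt,\qquad \varrho(z)=\nabla H(z)=r(\|z\|)\frac z{\|z\|}.
\]
The map $\varrho$ is $1$-Lipschitz and equals the identity on $\{\|z\|\le10\}$. It is bounded, together with its first two derivatives, by absolute constants.

\paragraph{The gate.} Fix a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Define
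\[
\chi_s=\vartheta(\|m_s\|)^2,\qquad q_s=\chi_s\,\vartheta\Big(\sum_{j=1}^{s-1}\chi_j\Big),
\]
\[
J(m,w)=\sum_{s=1}^Sq_s\Big[\ip{\varrho(m_{s-1})}{\varrho(w_{s,0})}+\ip{\varrho(m_s)}{\varrho(w_{s,N})}\Big].
\]

\begin{lem}[Smoothness of the gate]
There is an absolute constant $c_J\ge1$ that bounds $|J|$, $\|\nabla J\|$ and $\|\nabla^2J\|$ everywhere.
\end{lem}
\begin{proof}
Fix a point and differentiate along a unit vector whose component in block $m_j$ is $e_j$. Then $|\chi_j'|\le C\sqrt{\chi_j}\|e_j\|$ and $|\chi_j''|\le C\|e_j\|^2$. Let $s^*$ be the largest $s\in[S]$ with $\sum_{j<s}\chi_j\le1$ at the point. For $s>s^*$, the function $q_s$ vanishes near the point. Since $\sum_{j\le s^*}\chi_j\le2$, the Cauchy--Schwarz inequality gives $\sum_{j\le s^*}(\chi_j+|\chi_j'|+|\chi_j''|)\le C$. Hence $\sum_s(q_s+|q_s'|+|q_s''|)\le C$. Each bracket in $J$ is bounded together with its first two derivatives, and the lemma follows.
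\end{proof}

\paragraph{Constants.} Define the absolute constants
\[
\gamma=\frac1{100c_J},\qquad \epsilon_0=\frac{\gamma^2}{100}\le10^{-6},\qquad K_0=1+\big\lceil2(220/\gamma^2)^2\big\rceil,
\]
and put
\[
\Gamma=\frac{N(1+\theta\log n)}{\epsilon_0},\qquad\varsigma=\frac{\epsilon_0}{4\Gamma+2K_0}.
\]
Let $\U$ be the codebook of Lemma~\ref{lem:code} for this $\varsigma$, so that $d_0=O(\Gamma^2\log W)$.

\paragraph{The split reward.} Fix a smooth $\psi:\R\to[0,8]$ with $0\le\psi'\le2$. We require that $\psi=0$ on $(-\infty,\gamma^2/20]$, that $\psi'=2$ on $[\gamma^2/10,3]$, and that $\psi$ is constant on $[4,\infty)$. For $A\subseteq\U$, let
\[
P_A(z)=\sum_{u\in A}\psi(\ip u{\varrho(z)}).
\]
By Lemma~\ref{lem:code}, fewer than $K_0$ codewords satisfy $\ip u{\varrho(z)}\ge\gamma^2/20$. The first two derivatives of $P_A$ are therefore bounded by absolute constants. Also, $P_A$ is non-decreasing along every ray from the origin.

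Let $A_s$ be the set of heads in layer $sN$, and let $B_s$ be the set of tails in layer $sN+1$. These two sets are known to different clients. On a clean input $A_s\cap B_s=\{v_{sN}\}$. With $Z_s=\U\setminus(A_s\cup B_s)$, this gives
\begin{equation}\label{eq:split}
P_\U-P_{A_s}-P_{B_s}=P_{Z_s}-P_{\{v_{sN}\}}.
\end{equation}

\paragraph{The chain.} Let $\omega_0=\omega_N=1$, and let $\omega_j=\sqrt N$ for $0<j<N$. For $s\in[S]$, $j\in[N]$ and each edge $(u,u')$ in layer $(s-1)N+j$, the owner of the layer forms the linear function
\begin{equation}\label{eq:form}
\Gamma\big(\omega_{j-1}\ip u{w_{s,j-1}}-\omega_j\ip{u'}{w_{s,j}}\big),
\end{equation}
whose norm is at most $\Gamma\sqrt{2N}$. Assume that
\begin{equation}\label{eq:pad}
n\ge4TW\Gamma\sqrt{2N}/\epsilon_0 .
\end{equation}
Client $k$ pads its list of linear functions with zero functions to length $n/2$. Let $V_k(w)$ be $\lse_\theta$ of this list, and let $V=V_1+V_2$. Each $V_k$ is convex and $V_k(0)=0$. Because $\lse_\theta$ is at least the mean, (\ref{eq:pad}) gives
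\begin{equation}\label{eq:Vlow}
V_k(w)\ge-\epsilon_0\|w\|/2 .
\end{equation}

\paragraph{The function.} Define
\[
F(m,w)=H(w)+V(w)-\gamma J(m,w)+\sum_{s=1}^S\big(H+P_\U-P_{A_s}-P_{B_s}\big)(m_s).
\]
Give each client half of the public terms, together with the terms $-P_{A_s}$ or $-P_{B_s}$ that it knows. This yields $F=F_1+F_2$ with $F_k=\phi_k+V_k$. For an absolute constant $c_1$, the function $\phi_k$ is $c_1$-smooth and $c_1\sqrt S$-Lipschitz, and $\phi_k(0)=0$. On a clean input, (\ref{eq:split}) and (\ref{eq:Vlow}) give $F\ge-8S-1$.

\subsection{Stationary points reveal the end of the path}
\begin{lem}[No spurious stationary points]\label{lem:nospur}
On a clean input, $\|\nabla F(m,w)\|\le\epsilon_0$ implies that $\|m_s-2v_{sN}\|\le0.04$ for all $s\in[S]$.
\end{lem}
\begin{proof}
\emph{Step 1: each memory block is on or off.} Fix $s$, and write $v=v_{sN}$ and $\alpha_s=\ip v{m_s}$. By (\ref{eq:split}),
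\[
\varrho(m_s)+\nabla P_{Z_s}(m_s)-\nabla P_{\{v\}}(m_s)=e_s,\qquad e_s:=\nabla_{m_s}F+\gamma\nabla_{m_s}J,
\]
and $\|e_s\|\le0.011$. We have $\ip{\nabla P_{Z_s}(m_s)}{m_s}\ge0$ and $\|\nabla P_{\{v\}}\|\le2$. Taking the inner product with $m_s$ shows that $r(\|m_s\|)<3$. Hence $\|m_s\|<3$, and $\varrho$ is the identity near $m_s$. The equation becomes
\[
m_s+y-\psi'(\alpha_s)v=e_s,\qquad y=\sum_{u\in Z_s}\psi'(\ip u{m_s})u .
\]
Here $\ip y{m_s}\ge0$ and $|\ip yv|\le2K_0\varsigma\le\epsilon_0$. The inner product with $m^\perp=m_s-\alpha_sv$ gives $\|m^\perp\|^2\le0.011\|m^\perp\|+3\epsilon_0$, and so $\|m^\perp\|\le0.02$. The inner product with $v$ gives
\begin{equation}\label{eq:alpha}
|\alpha_s-\psi'(\alpha_s)-\ip{e_s}v|\le\epsilon_0 .
\end{equation}
If $\alpha_s\ge\gamma^2/10$, then $\psi'(\alpha_s)=2$ and $|\alpha_s-2|\le0.02$. In this case we call block $s$ \emph{on}. Otherwise $-0.02\le\alpha_s<\gamma^2/10$, and we call the block \emph{off}. It suffices to show that every block is on.

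Suppose that $s$ is the first block that is off. In a neighborhood of the point, $\chi_j=0$ for blocks that are on and $\chi_j=1$ for blocks that are off. In that neighborhood, therefore, $q_s=1$ and $q_j=0$ for all $j\ne s$.

\emph{Step 2: the linear functions are small.} By convexity, $\ip{\nabla V(w)}w\ge V(w)$. The inner product of $\nabla_wF$ with $w$ then gives
\[
r(\|w\|)\|w\|+V(w)\le0.011\|w\| .
\]
Together with (\ref{eq:Vlow}), this yields $\|w\|\le0.02$ and $V_k(w)\le1$ for $k=1,2$. By Lemma~\ref{lem:basic}, every function in (\ref{eq:form}) is at most $1+\theta\log n=\Gamma\epsilon_0/N$. Put $\beta_j=\omega_j\ip{v_{(s-1)N+j}}{w_{s,j}}$. The planted edges give $\beta_{j-1}-\beta_j\le\epsilon_0/N$, and hence
\begin{equation}\label{eq:beta}
\beta_j\le\beta_N+\epsilon_0\qquad(0\le j\le N).
\end{equation}
Moreover, near the point we now have $J=\ip{m_{s-1}}{w_{s,0}}+\ip{m_s}{w_{s,N}}$.

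\emph{Step 3: the chain turns block $s$ on.} Let $D$ be the direction with component $v_{(s-1)N+j}/\omega_j$ in block $w_{s,j}$, for $0\le j\le N$, and zero elsewhere. Then $\|D\|^2=\sum_j\omega_j^{-2}\in[2,3]$.

The derivative of (\ref{eq:form}) along $D$ is zero for a planted edge. For an unplanted edge it is at most $2\varsigma\Gamma$, because the input is clean. Thus $\ip{\nabla V}D\le4\varsigma\Gamma\le\epsilon_0$. With $\alpha_0=2$, we also have $\ip{\nabla J}D=\alpha_{s-1}+\alpha_s\ge1.96$. Finally, (\ref{eq:beta}) gives
\[
\ip{\nabla H(w)}D=\sum_j\beta_j\omega_j^{-2}\le\|D\|^2(\beta_N+\epsilon_0).
\]
Combining these bounds,
\[
-2\epsilon_0\le\ip{\nabla F}D\le\|D\|^2(\beta_N+\epsilon_0)+\epsilon_0-1.96\gamma ,
\]
so $\beta_N\ge\gamma/2$. Since $\nabla_{m_s}J=w_{s,N}$, inequality (\ref{eq:alpha}) gives $\alpha_s\ge\gamma\beta_N-2\epsilon_0>\gamma^2/10$. This contradicts the assumption that block $s$ is off.
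\end{proof}

\subsection{Reduction to DRO}
Suppose that $\bar G\ge\max\{c_1\sqrt S,\Gamma\sqrt{2N}\}$, so that each $F_k$ is $2\bar G$-Lipschitz. Add a scalar variable $\tau$. Client $k$ receives $n/2$ losses in one of two ways.
\begin{itemize}[leftmargin=*]
\item {\bf Case I.} Each function $l$ in its padded list gives the loss $\phi_k+l+(-1)^k\bar G\tau$. These losses are $\bar L$-smooth with $\bar L=c_1$. The DRO parameter is $\bar\lambda=\theta$.
\item {\bf Case II.} Take $N=1$ and $\theta=1/\log n$, so that $\Gamma=2/\epsilon_0$. Every loss of client $k$ equals $F_k+(-1)^k\bar G\tau$. These losses are $\bar L$-smooth with $\bar L=C\log n$. The DRO parameter $\bar\lambda>0$ is arbitrary.
\end{itemize}
In both cases the losses are $3\bar G$-Lipschitz and vanish at the origin. The DRO objective is
\[
\bar\Phi=\lse_{\bar\lambda}\big(F_1-\bar G\tau,\ F_2+\bar G\tau\big).
\]
On a clean input, $\bar\Phi\ge F/2\ge-5S$. Let $(p_1,p_2)$ be the gradient of the outer $\lse$. Then $\partial_\tau\bar\Phi=\bar G(p_2-p_1)$, and
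\[
\nabla F=2\nabla_{m,w}\bar\Phi+(p_2-p_1)(\nabla F_1-\nabla F_2).
\]
It follows that $\|\nabla F\|\le6\|\nabla\bar\Phi\|$.

\paragraph{Scaling.} Let $g=12\sqrt\epsilon/\epsilon_0$ and $a=\bar Lg^2/L$. Replace each loss $\ell(x)$ by $a\,\ell(gx/a)$, and choose
\[
\bar G=\frac G{3g},\qquad\bar\lambda=\frac\lambda a,\qquad S=\Big\lfloor\frac{c_2\Delta}a\Big\rfloor
\]
for a small absolute constant $c_2$. The scaled losses satisfy Assumption~\ref{a1}, and their DRO objective with parameter $\lambda$ is $\Phi(x)=a\bar\Phi(gx/a)$. On clean inputs they also satisfy Assumption~\ref{a2}. Since $L\Delta\le G^2$, we have $c_1\sqrt S\le\bar G$ when $c_2$ is small. Put
\[
N'=\Big(\frac{\epsilon_0\bar G}{2\big(1+L\lambda\log n/(c_1g^2)\big)}\Big)^{2/3},\qquad\text{so that}\qquad N'\ge\frac{c(\kappa-1)}{\log^{2/3}n}.
\]

If $N'\ge1$, use Case I with $N=\lfloor N'\rfloor$. Then $\Gamma\sqrt{2N}\le\bar G$. The hypothesis $\epsilon\le cL\Delta$ gives $S\ge1$, and so $T=SN\ge c\kappa L\Delta/(\epsilon\log^{2/3}n)$.

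If $N'<1$, then $\kappa\le C\log^{2/3}n$, and we use Case II. Here $\Gamma\sqrt2\le\bar G$ because $\epsilon\le cG^2$, and $T=S\ge\lfloor cL\Delta/(\epsilon\log n)\rfloor$.

In both cases $T$ is at least the bound claimed in the theorem, and there is nothing to prove if $T=0$. Next we check the sizes. We have $S=O(\bar G^2)$, $N\le\bar G$ and $N\Gamma^2\le\bar G^2$. The right side of (\ref{eq:pad}) is therefore $O(M\bar G^{19})$. The dimension is $d_0S(N+2)+1=O(\bar G^4\log n)$. The hypotheses on $n$ and $d$ cover both requirements, and any extra coordinates are left unused.

\paragraph{Conclusion.} Given a planted path input, each client builds its losses from its own table, and the clients run the DRO protocol. On a clean input, Markov's inequality gives $\|\nabla\Phi\|\le2\sqrt\epsilon$ at the output with probability at least $3/4$. In the unscaled variables this implies $\|\nabla F\|\le\epsilon_0$. By Lemma~\ref{lem:nospur}, $v_T$ is then the codeword nearest to $m_S/2$. The server thus finds $v_T$ with probability at least $9/16$. By Lemma~\ref{lem:path}, the protocol has at least $T$ rounds.\qed

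\section{Proof of Theorem \ref{thm:upper}}
We bound the cost of minimizing $Q$, then the cost of \textsc{Prox}, and finally the cost of the two phases. The proofs allow for rounding errors in the replies of the clients.

\begin{lem}[Cost of the sketched problem]\label{lem:inner}
Let $Q$ be as in (\ref{eq:Q}), with $\|b_i\|\le5G$ for all $i$, and let $\delta=Q(0)-\min Q$. Fix an integer $N\ge1$ and $\zeta_0>0$. Without knowing $\delta$, the server can find $z$ with $Q(z)\le\min Q+\zeta_0$ in
\[
\tO\Big(N+\frac{G^2\delta}{\mu\theta^2N^2}\Big)\quad\text{embedding rounds.}
\]
\end{lem}
\begin{proof}
Let $r=\theta/(10G)$, $\gamma=\mu N^2/2$ and $\zeta=\min\{\zeta_0,\mu r^2\}/(16N^3)$. We have $\nabla^2Q(z)=\mu I+\theta^{-1}\mathrm{Cov}_{p(z)}(b)$. Moving $z$ by at most $r$ changes each $p_i(z)$ by a factor in $[e^{-1},e]$. A variance is the minimum of a mean squared deviation, so the Hessian changes by a factor in the same interval, in the semidefinite order.

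\emph{Step 1: Newton steps.} For a center $y$ and $\beta\ge\gamma$, let $P_\beta=Q+\frac\beta2\|\cdot-y\|^2$, with minimizer $z_\beta$. At a point $z$ with gap $h=P_\beta(z)-\min P_\beta$, define
\[
m_\pm(s)=\ip{\nabla P_\beta(z)}s+\tfrac12e^{\pm1}s^\top\nabla^2P_\beta(z)s\qquad(\|s\|\le r).
\]
Then $m_-(s)\le P_\beta(z+s)-P_\beta(z)\le m_+(s)$, and $m_+(s/e^2)=m_-(s)/e^2$. By strong convexity, some step of length at most $r$ toward $z_\beta$ decreases $P_\beta$ by at least $\min\{h,\beta r^2/2\}$. Hence
\[
\min m_+\le-e^{-2}\min\{h,\beta r^2/2\}.
\]
In one round the server learns $m_+$ to within $\zeta/100$ on the ball. It stops if the minimum of this approximation exceeds $-\zeta/10$. In that case $h\le\zeta$, because $\zeta\le\beta r^2/2$. Otherwise it takes the minimizing step, which decreases $P_\beta$ by at least $0.09\zeta$ and by at least $0.1\min\{h,\beta r^2/2\}$. Starting from gap $h$, the procedure ends after $O(1+h/(\beta r^2)+\log(\beta r^2/\zeta))$ rounds.

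\emph{Step 2: one proximal step.} Start at $y$, with the least $\beta=2^j\gamma$, $j\ge0$, that is at least $(5G+\mu\|y\|)/r$. The initial gap is at most $\|\nabla Q(y)\|^2/(2\beta)\le\beta r^2$. Apply Step 1, halve $\beta$, and repeat until the case $\beta=\gamma$ is solved. If $z$ has gap at most $\zeta$ for $P_{2\beta}$, then
\[
P_\beta(z)\le P_{2\beta}(z)\le P_{2\beta}(z_\beta)+\zeta=\min P_\beta+\tfrac\beta2\|z_\beta-y\|^2+\zeta .
\]
The distance $\|z_\beta-y\|$ is non-increasing in $\beta$. So we obtain $z$ with $P_\gamma(z)\le\min P_\gamma+\zeta$ in $\tO(1+\|z_\gamma-y\|^2/r^2)$ rounds. Since $\|z-z_\gamma\|\le r$, this cost is $\tO(1+\|z-y\|^2/r^2)$.

The function $P_\gamma$ is $(\mu+\gamma)$-strongly convex. With $\rho=1/(2+N^2)$, we have $\|u-z_\gamma\|^2\ge(1-\rho)\|u-z\|^2-\rho^{-1}\|z-z_\gamma\|^2$ for all $u$. Therefore
\[
P_\gamma(u)\ge P_\gamma(z)+\big(\tfrac\gamma2+\tfrac\mu4\big)\|u-z\|^2-4N^2\zeta .
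\]
With $g=\gamma(y-z)$, this reads
\begin{equation}\label{eq:minor}
Q(u)\ge Q(z)+\ip g{u-z}+\tfrac\mu4\|u-z\|^2-4N^2\zeta\qquad\text{for all }u.
\end{equation}

\emph{Step 3: acceleration.} Let $\tau=1/N$ and $z^0=v^0=0$. For $t\ge1$, set $y^t=(z^{t-1}+\tau v^{t-1})/(1+\tau)$, and let $(z^t,g^t)$ be the result of Step 2 with center $y^t$. Let $v^t$ minimize
\[
\varphi(v)=\tfrac\mu4\|v-v^{t-1}\|^2+\tau\big[Q(z^t)+\ip{g^t}{v-z^t}+\tfrac\mu4\|v-z^t\|^2\big].
\]
Let $z^*$ minimize $Q$, and define $\mathcal E_t=Q(z^t)-Q(z^*)+\frac\mu4\|v^t-z^*\|^2$. We have
\[
\varphi(z^*)=\min\varphi+\tfrac{(1+\tau)\mu}4\|v^t-z^*\|^2,\qquad
\min\varphi\ge\tau Q(z^t)+\tau\ip{g^t}{v^{t-1}-z^t}-\frac{\|g^t\|^2}{2\gamma}.
\]
Bound $\varphi(z^*)$ from above by (\ref{eq:minor}) with $u=z^*$, and add (\ref{eq:minor}) with $u=z^{t-1}$. This gives
\begin{align*}
(1+\tau)\mathcal E_t&\le\mathcal E_{t-1}+(1+\tau)\ip{g^t}{z^t-y^t}+\frac{\|g^t\|^2}{2\gamma}+8N^2\zeta\\
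&\le\mathcal E_{t-1}-\tfrac\gamma2\|z^t-y^t\|^2+8N^2\zeta .
\end{align*}
Also $\mathcal E_0\le\frac32\delta\le20G^2/\mu$. After $t^*=N\lceil\log_2(2+40G^2/(\mu\zeta_0))\rceil$ steps, therefore, $\mathcal E_{t^*}\le\zeta_0$. Summing the same inequality gives
\[
\sum_{t\le t^*}\frac{\|z^t-y^t\|^2}{r^2}=O\Big(\frac\delta{\gamma r^2}+t^*\Big).
\]
By Step 2, the total cost is $\tO(N+\delta/(\gamma r^2))$, as claimed.
\end{proof}

\begin{lem}[Cost of \textsc{Prox}]\label{lem:prox}
Let $\Psi$ be as in (\ref{eq:psi}), and let $\delta=\Psi(x^c)-\min\Psi$. Suppose that every sketch drawn during the call satisfies
\begin{equation}\label{eq:sk}
|\ip{b_i}{b_j}-\ip{a_i}{a_j}|\le\frac{\mu\xi}{16G^2}\|a_i\|\|a_j\|\qquad\text{for all }i,j.
\end{equation}
Then $\textsc{Prox}(x^c,\theta,\nu)$ returns $x$ with $\|\nabla\Psi(x)\|\le\eta$ and $\Psi(x)\le\min\Psi+\eta^2/\nu$. It uses $\tO(1)$ model rounds and
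\[
\tO\Big(N+\frac{G^2(\delta+\eta^2/\nu)}{\nu\theta^2N^2}\Big)\quad\text{embedding rounds.}
\]
\end{lem}
\begin{proof}
Since $\eta\le G$, we have $8\xi\le G^2/\nu$ and $\mu\xi\le G^2$. We show by induction that $\Psi(x)\le\Psi(x^c)+8\xi$ throughout the call. This bound and the Lipschitz continuity of $\Phi_\theta$ give $\nu\|x-x^c\|\le3G$, so $\|a_i\|\le4G$. The right side of (\ref{eq:sk}) is then at most $\mu\xi$, and $\|b_i\|\le5G$.

Let $U(s)=\lse_\theta((o_i+\ip{a_i}s)_i)+\frac\mu2\|s\|^2$. Smoothness of the losses gives
\[
\Psi(x+s)\le U(s)\le\Psi(x+s)+L\|s\|^2 .
\]
The function $\Psi$ is $2L$-strongly convex. Taking $s$ to be half the step to its minimizer shows that $\min U\le\frac12(\Psi(x)+\min\Psi)$. By the minimax theorem,
\[
\min U=\max_p\Big\{\sum_ip_io_i-\theta\sum_ip_i\log(np_i)-\frac1{2\mu}\Big\|\sum_ip_ia_i\Big\|^2\Big\},
\]
and the same formula with $b_i$ in place of $a_i$ gives $\min Q$. Hence $|\min U-\min Q|\le\xi/2$. In particular, $Q(0)-\min Q\le\delta+9\xi$.

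The function $Q$ is $\Lambda$-smooth with $\Lambda=\mu+25G^2/\theta$. Apply Lemma~\ref{lem:inner} with $\zeta_0=\xi\mu^2/(2\Lambda^2)$, and let $z$ be its output. Put
\[
s=-\frac1\mu\sum_ip_i(z)a_i,\qquad z'=-\frac1\mu\sum_ip_i(z)b_i=z-\frac{\nabla Q(z)}\mu .
\]
Smoothness gives $Q(z')\le\min Q+(1+\Lambda^2/\mu^2)\zeta_0\le\min Q+\xi$. By (\ref{eq:sk}), we have $\ip{a_i}s\le\ip{b_i}{z'}+\xi$ and $\mu\|s\|^2\le\mu\|z'\|^2+\xi$. Therefore $U(s)\le Q(z')+\frac32\xi\le\min U+3\xi$. Allowing a further error $\xi$ for rounding $s$, we obtain
\[
\Psi(x+s)-\min\Psi\le\tfrac12\big(\Psi(x)-\min\Psi\big)+4\xi .
\]
This preserves the induction hypothesis. Since $\delta\le G^2/(2\nu)$, the final gap is at most $9\xi\le\eta^2/\nu$. As $\Psi$ is $(L+\nu+G^2/\theta)$-smooth, the definition of $\xi$ gives $\|\nabla\Psi(x)\|\le\eta$. The round counts follow from Lemma~\ref{lem:inner}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
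Assume first that (\ref{eq:sk}) holds for every sketch. Since $\theta_0=\widetilde\Omega(\lambda+\epsilon/L)$, we have $N=\tO(\kappa)$.

\emph{Phase I.} Either $\theta_0=\lambda$ or $\theta_0\log n\le\epsilon/L\le\Delta$. By Lemma~\ref{lem:basic}, in both cases $\Phi_{\theta_0}(0)-\inf\Phi_{\theta_0}\le2\Delta$. Let $x^t$ be the iterates, and let $\delta_t$ be the value of $\delta$ in call $t$. If call $t$ is not the last, its step is longer than $\sqrt\epsilon/(15\nu)$, and Lemma~\ref{lem:prox} gives
\[
\Phi_{\theta_0}(x^t)\le\Phi_{\theta_0}(x^{t-1})-\delta_t+\frac{\eta^2}\nu-\frac\epsilon{450\nu}
\le\Phi_{\theta_0}(x^{t-1})-\delta_t-\frac\epsilon{900\nu}.
\]
For the last call, $\delta_t\le\Phi_{\theta_0}(x^{t-1})-\inf\Phi_{\theta_0}$. So there are $O(L\Delta/\epsilon)$ calls, and $\sum_t\delta_t\le2\Delta$. The number of embedding rounds is
\[
\tO\Big(\frac{L\Delta}\epsilon N+\frac{G^2\Delta}{L\theta_0^2N^2}\Big)=\tO\Big(\frac{L\Delta}\epsilon N\Big).
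\]
At the end of the phase, $\|\nabla\Phi_{\theta_0}(x)\|\le\sqrt\epsilon/15+\eta\le\sqrt\epsilon/10$.

\emph{Phase II.} This phase runs only if $\theta_0>\lambda$, and it has at most $j_0$ calls. Call $j$ uses $\theta_j=\max\{\lambda,2^{-j}\theta_0\}$ and $\nu_j=3L\cdot2^{j-1}$. These values satisfy $\theta_{j-1}\log n=\eta^2/\nu_j$. Let $\sigma_j$ be the norm of $\nabla\Phi_{\theta_j}$ after call $j$, so that $\sigma_0\le\sqrt\epsilon/10$. If $x^c$ is the center of call $j$, Lemma~\ref{lem:basic} gives, for all $x$,
\begin{equation}\label{eq:ann}
\Phi_{\theta_j}(x)\ge\Phi_{\theta_{j-1}}(x)\ge\Phi_{\theta_j}(x^c)-\frac{\eta^2}{\nu_j}-\sigma_{j-1}\|x-x^c\|-\frac L2\|x-x^c\|^2 .
\end{equation}
Let $x^*$ minimize $\Psi$, and let $\rho=\|x^*-x^c\|$. Strong convexity gives $\Phi_{\theta_j}(x^*)+(\nu_j-L/2)\rho^2\le\Phi_{\theta_j}(x^c)$. Together with (\ref{eq:ann}), this yields $(\nu_j-L)\rho^2\le\eta^2/\nu_j+\sigma_{j-1}\rho$, and so $(\nu_j-L)\rho\le\sigma_{j-1}+\eta$. The returned point is within $\eta/(\nu_j-L)$ of $x^*$, and $\|\nabla\Psi\|\le\eta$ there. Therefore
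\[
\sigma_j\le\frac{\nu_j}{\nu_j-L}\,(\sigma_{j-1}+3\eta).
\]
Since $\prod_j(1-L/\nu_j)\ge1/3$, every $\sigma_j$ is at most $3(\sigma_0+3j_0\eta)\le0.6\sqrt\epsilon$.

By (\ref{eq:ann}), call $j$ has $\delta\le\eta^2/\nu_j+\sigma_{j-1}^2/(2(\nu_j-L))\le2\epsilon/\nu_j$. Also $\nu_j\theta_j\ge L\theta_0$. The call therefore costs $\tO(N+G^2\epsilon/(L\theta_0N)^2)=\tO(N)$ embedding rounds.

\emph{The sketches.} In every call $\mu\theta\ge L\theta_0\ge\eta^2/(3\log n)$. Hence
\[
\frac{G^2}{\mu\xi}=\frac{18G^2}{\eta^2}\Big(1+\frac{G^2}{\mu\theta}\Big)=\tO\big((G^2/\epsilon)^2\big).
\]
Each $\Pi$ is independent of the vectors to which it is applied. By Lemma~\ref{lem:jl} and a union bound, with $d_e=\tO((G^2/\epsilon)^4)$ condition (\ref{eq:sk}) holds throughout, except with probability $\epsilon/(2G^2)$. We stop the algorithm if it exceeds the budgets established here. Since $\|\nabla\Phi\|\le G$ everywhere, $\E\|\nabla\Phi(x)\|^2\le0.36\epsilon+\epsilon/2\le\epsilon$.

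\emph{Bits.} Each call moves $x$ by at most $3G/\nu$. The centers $y^t$ are bounded through $\mathcal E_t$, and Newton steps decrease $P_\beta$. So all query points, and all the logarithms and normalized moments that the clients send, are polynomially bounded in the parameters. In a model round, a client sends the mean of its $a_i$ under its normalized weights, and the logarithm of its total weight. The server forms mixtures of the replies, and these depend on the replies with polynomially bounded Lipschitz constants. The tolerances $\zeta/100$ and $\xi$ are inverse polynomial. Hence $\tO(1)$ bits per number suffice.
\end{proof}

\end{document}
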